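\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\mw}{\mathbf{W}}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\normop}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\muon}{\textsc{Muon}}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avg}{avg}

\title{\muon{}'s Spectral Norm Constraint Is a Lipschitz Constraint\\ up to a Factor $\sqrt{d/\log L}$}
\author{Claude}
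\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\muon{} with decoupled weight decay optimizes over weight matrices of bounded spectral norm~\cite{CLL25}. We determine how much this constraint on the parameters restricts the function that a deep network computes. The product $R$ of the spectral norms bounds the Lipschitz constant, and we prove a sharp converse. Consider any $1$-Lipschitz map, with any number of outputs, on a subset of the unit ball of doubling dimension $D$. For $R$ bounded away from $1$, it is approximated within $\eps$ by a ReLU network with norm product $R$ and depth $\mathrm{poly}(R/\eps)\exp(O(D/R^2))$. The exponent $D/R^2$ is optimal even at unlimited width. Thus, at depth $L\geq\mathrm{poly}(D/\eps)$, the worst-case gap between the two constraints is $\Theta(1+\sqrt{D/\log L})$. On any $N$ data points it is $O(1+\sqrt{\log N/\log L})$. We also find the order of the best spectrally normalized margin on random data in $\R^d$, for all sample sizes between $d$ and $e^{cd}$.
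\end{abstract}

\section{Introduction}\label{sec:intro}

The choice of optimizer affects which networks training can produce. For \muon{}~\cite{JJB24} with decoupled weight decay $\lambda$, Chen, Li, and Liu~\cite{CLL25} made this precise. The iterates are drawn into the spectral norm ball of radius $1/\lambda$, and on smooth losses they approach the KKT points of the loss over that ball.

This describes the implicit regularization of \muon{} in parameter space. Its meaning in function space is less clear. A feasible ReLU network is $R$-Lipschitz, where $R$ is the product of the radii, but this bound may be very loose. Recent work shows that it is tight in the limit of unbounded width and depth~\cite{Gou26,MFS26}. The remaining question is quantitative: how much stronger than a Lipschitz constraint is the spectral norm constraint at a given depth?

In this paper, we answer the question up to constant factors at all depths above a polynomial threshold. Section~\ref{sec:results} gives an overview of the following contributions.

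\paragraph{A converse to the product bound.} Every $1$-Lipschitz map on a set of doubling dimension $D$ can be approximated with norm product $R$ at depth $\mathrm{poly}(R/\eps)\exp(O(D/R^2))$ (Theorem~\ref{thm:upper}). The bound does not involve the ambient input dimension or the output dimension. For every fixed $R>1$, the depth is polynomial in $1/\eps$, with an exponent independent of $D$.

\paragraph{Optimality at every width.} On the unit ball of $\R^d$, depth $\Omega(R^{-2})\exp(\Omega(d/R^2))$ is necessary (Theorem~\ref{thm:lower}). This holds for all $1$-Lipschitz activations that act on single coordinates or on pairs.

\paragraph{The capacity of the constraint set.} We determine the best normalized margin on $N$ randomly labeled points of the cube, jointly in $N$, $d$, and $L$ (Theorem~\ref{thm:margin}). When $\log N\leq\sqrt d$, the threshold for memorization has the form $N=d^{\Theta(R^2\log L)}$.

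\paragraph{Consequences for \muon{}.} We bound the optimal value of \muon{}'s constrained problem on both sides by optimal values of Lipschitz regression. We also locate the amount of weight decay that prevents every run from fitting noise (Theorem~\ref{thm:muon}).

\section{Related work}\label{sec:related}

\paragraph{Implicit constraints.} The constraint that we study was derived in~\cite{CLL25} from the \textsc{Lion}-$\mathcal K$ framework~\cite{CLLL24}. Frank--Wolfe interpretations appear in~\cite{PXA25,SW25}. Newhouse et al.~\cite{NHC25} combine \muon{} with spectral constraints to train networks with Lipschitz certificates.

\paragraph{Expressivity under spectral norm constraints.} Anil, Lucas, and Grosse~\cite{ALG19} showed that ReLU networks with spectral norms at most $1$ cannot represent $|x|$ exactly. They asked whether GroupSort networks under the same constraint approximate all $1$-Lipschitz functions; see also~\cite{NGBU23,MFS25}. Goujon~\cite{Gou26} proved density in the vector-valued $1$-Lipschitz maps for plain ReLU networks. Murari, Furuya, and Sch\"onlieb~\cite{MFS26} proved it for several architectures, including GroupSort. The preprint~\cite{Dep27} studies depth bounds for $1$-Lipschitz networks and shows that several layer types simulate one another at equal depth. These are the closest results to ours. Theorem~\ref{thm:upper} implies density for ReLU networks by rescaling. We are not aware of earlier work that determines the tradeoff between depth and the norm product.

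\paragraph{Capacity.} The margin bounds of~\cite{BFT17,GRS18} require norms other than the spectral norm. Vardi, Shamir, and Srebro~\cite{VSS22} show that spectral norms alone give no bound independent of both width and input dimension. The law of robustness~\cite{BS21} bounds the Lipschitz constant of a network that fits noise in terms of its number of parameters. Our capacity bounds depend on the input dimension and place no limit on the number of parameters.

\paragraph{Techniques.} Several of our tools are adapted from other areas. Nonnegative factorizations of slack matrices go back to Yannakakis~\cite{Yan91}, and the $\gamma_2$ norm is standard in communication complexity~\cite{LS09}. Section~\ref{sec:networks} reuses one auxiliary vector in every layer and then omits it. This is the catalyst idea from quantum query algorithms~\cite{BY23,BJY24}, which we combine with the linear interpolation of squared distances from~\cite{Ale85}. Replacing a subtraction by a nonnegative Bernstein polynomial is familiar from Bernoulli factories~\cite{NP05}. The potential in Section~\ref{ssec:lowdegree} is the low-degree estimation error of Schramm and Wein~\cite{SW22}.

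\section{Main results}\label{sec:results}

We consider ReLU networks with $L\geq1$ hidden layers,
\begin{equation}\label{eq:net}
h=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,\qquad A_\ell(z)=\mw_\ell z+b_\ell,
\end{equation}
where $\sigma(t)=\max(t,0)$ acts entrywise and the biases are unconstrained. We call $L$ the \emph{depth} and $\prod_{\ell=0}^L\normop{\mw_\ell}$ the \emph{cost}. A network of cost at most $R$ is $R$-Lipschitz.

In the form studied in~\cite{CLL25}, \muon{} updates each weight matrix by
\begin{equation}\label{eq:muon}
\mw_{\ell,t+1}=\mw_{\ell,t}+\eta_t\bigl(\msgn(\widetilde{\mathbf M}_{\ell,t+1})-\lambda_\ell\mw_{\ell,t+1}\bigr).
\end{equation}
Here $\eta_t,\lambda_\ell>0$, the matrix $\widetilde{\mathbf M}$ is a momentum buffer, and $\msgn$ replaces all nonzero singular values by $1$. For a training loss $\calF$, the associated problem is
\begin{equation}\label{eq:constrained}
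\inf\ \calF(h)\quad\text{s.t.}\quad\normop{\mw_\ell}\leq\frac1{\lambda_\ell}\text{ for }0\leq\ell\leq L.
\end{equation}
By positive homogeneity of $\sigma$, scale can be moved freely between layers. The feasible functions are therefore exactly the networks of cost at most $R=\prod_\ell\lambda_\ell^{-1}$.

\begin{theorem}[Informal, see Theorems~\ref{thm:upper} and~\ref{thm:lower}]
Let $\eps\leq\frac14$ and $L\geq\mathrm{poly}(d/\eps)$. The least cost at which networks of depth $L$ approximate every $1$-Lipschitz map on the unit ball of $\R^d$ within $\eps$ is
\[\Theta\Bigl(1+\sqrt{d/\log L}\Bigr).\]
The upper bound holds on any subset with its doubling dimension in place of $d$. In particular, it holds on any $N$ points with $\log N$ in place of $d$, at width $O(N^2)$.
\end{theorem}

\begin{theorem}[Informal, see Theorem~\ref{thm:margin}]
Take $N$ random points of the normalized cube with random labels, where $d\leq N\leq e^{cd}$. For $L\geq\mathrm{polylog}(N)$, the best margin of a network of depth $L$ and cost $1$ is
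\[\Theta\left(\min\left\{1,\sqrt{\frac{\log L\cdot\log(d/\log N)}{\log N}}\right\}\right).\]
\end{theorem}

Both constructions work with the \emph{slack matrix} of the target $f$,
\begin{equation}\label{eq:slack}
R^2|x-y|^2-|f(x)-f(y)|^2 .
\end{equation}
The Lipschitz condition says that its entries are nonnegative. We show that a network exists as soon as the matrix approximately factors through nonnegative vectors, and that the depth is polynomial in the \emph{length} of those vectors. Their dimension affects only the width. We then construct short factorizations from an integral identity over scales. For the converse, we show that on random data every network is close to a polynomial of degree about $R^2\log L$.

\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.} We write $|\cdot|$ for the Euclidean norm, $\ball^d$ for the closed unit ball of $\R^d$, and $G$ for a standard Gaussian vector. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that in statements with a parameter $\delta$ they may depend on $\delta$.

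Matrices indexed by data points are treated as functions of two variables, so \emph{their products, powers, and exponentials are entrywise}, and $1$ is the all-ones matrix. For a map $u$ into a Euclidean space, we let
\[\Delta_u(x,y):=|u(x)-u(y)|^2.\]

A \emph{generalized network} has the form~\eqref{eq:net} with more general activations. Each activation layer splits the coordinates into groups of size one or two and applies an arbitrary $1$-Lipschitz self-map to each group. This includes ReLU, $\tanh$, MaxMin, and learned splines. Depth and cost are defined as before.

\paragraph{Doubling dimension.} The doubling dimension of $S\subseteq\R^d$ is the least $D\geq1$ such that the intersection of $S$ with any ball can be covered by at most $2^D$ balls of half the radius. It does not increase on subsets, and it is at most $\min\{3d,\max(1,\log_2|S|)\}$. By iteration,
\begin{equation}\label{eq:cover}
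\text{the part of $S$ in a ball of radius $r$ is covered by at most $(2r/\rho)^D$ balls of radius $\rho\leq r$.}
\end{equation}

\begin{lemma}\label{lem:nearest}
Let $S\subset\R^d$ be finite with doubling dimension at most $D$. Let $\pi(z)$ be the point of $S$ nearest to $z$, with ties broken in a fixed order. If $x\in S$ and $\rho,\tau>0$ satisfy $\rho^2/\tau^2\geq CD$, then
\[\Pr\bigl(|\pi(x+\tau G)-x|>\rho\bigr)\leq2\exp\Bigl(-\frac{\rho^2}{128\tau^2}\Bigr).\]
\end{lemma}

\paragraph{Factorization norms.}
\begin{definition}
For a finite matrix $M$, let
\[\gamma(M):=\inf\Bigl\{\max_x\|a(x)\|\cdot\max_y\|b(y)\|\ :\ M(x,y)=\inprod{a(x)}{b(y)}\Bigr\},\]
where $a(x)$ and $b(y)$ lie in a real $L^2$ space. Let $\gamma_+(M)\in[0,\infty]$ be the same infimum over nonnegative functions $a(x),b(y)$.
\end{definition}

The first quantity is the usual $\gamma_2$ norm, and $\gamma\leq\gamma_+$. If $n_a$ is the density of $a+\tau G$, then
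\begin{equation}\label{eq:gauss}
\int\sqrt{n_a(z)n_b(z)}\,dz=\exp\Bigl(-\frac{|a-b|^2}{8\tau^2}\Bigr).
\end{equation}
In particular, $e^{-s\Delta_u}$ is a Gram matrix of unit vectors for every $s\geq0$.

\begin{lemma}\label{lem:norms}
\begin{enumerate}
\item[(a)] Both $\gamma$ and $\gamma_+$ are positively homogeneous, subadditive under sums and integrals, and submultiplicative. If $M$ is $N\times N$, then $\gamma(M)\leq\sqrt N\max|M(x,y)|$, and a finite $\gamma_+(M)$ is attained by vectors in $\R_{\geq0}^{N^2+2N}$.
\item[(b)] $\gamma_+(e^{-|a(x)-b(y)|^2})\leq1$ for all Euclidean vectors $a(x),b(y)$, and $\gamma_+(e^M)\leq e^{\gamma(M)}$.
\item[(c)] $\gamma_+(\Delta_u)\leq15\max_x|u(x)|^2$.
\item[(d)] If $K$ is a Gram matrix of unit vectors, then $\gamma_+(1-K)\leq8$. Also $\gamma_+(1-e^{-s\Delta_u})\leq s\gamma_+(\Delta_u)$.
\item[(e)] Partition the index set of a square matrix $M$ into cells $S_a$. If $\gamma(M|_{S_a\times S_b})\leq m_{ab}$ and $m_{ab}=m_{ba}$, then $\gamma(M)\leq\max_a\sum_bm_{ab}$.
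\end{enumerate}
\end{lemma}

The proofs of Lemmas~\ref{lem:nearest} and~\ref{lem:norms} are in Appendix~\ref{app:proofs}.

\section{From factorizations to networks}\label{sec:networks}

The following result reduces the construction of networks to a problem about matrices.

\begin{proposition}\label{prop:catalyst}
Let $S\subset\R^d$ have $N$ points, and let $f:S\to\R^m$. Suppose that the slack matrix~\eqref{eq:slack} equals $E+Z$, where $E$ and $Z$ are symmetric with zero diagonal and $\gamma_+(E)<\infty$. Then for every $L\geq1$ there is a ReLU network $h$ of depth $L$, width at most $N^2+3N$, and cost at most $R$ such that
\[\max_{x\in S}|h(x)-f(x)|\leq\sqrt{\gamma(Z)}+\sqrt{\gamma_+(E)}\,L^{-1/4}.\]
\end{proposition}

\begin{proof}
Write $E(x,y)=\inprod{a(x)}{b(y)}$ with $a,b\in\R_{\geq0}^{N^2+2N}$ and $|a|^2,|b|^2\leq\gamma_+(E)$. Since $E(x,x)=0$, the vectors $a(x)$ and $b(x)$ have disjoint supports. Put $\kappa=L^{1/4}$ and
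\[T=\tfrac12(\kappa a-b/\kappa),\qquad\text{so that}\qquad\sigma(T)=\tfrac12\kappa a.\]
We have $\inprod{a(x)-a(y)}{b(x)-b(y)}=-2E(x,y)$. Expanding the square gives
\[\Delta_T=\Delta_{\sigma(T)}+\Delta_{b/(2\kappa)}+E.\]
Similarly, write $Z(x,y)=\inprod{a'(x)}{b'(y)}$ with $|a'|^2,|b'|^2\leq\gamma(Z)$, and put $e_\pm=(a'\pm b')/\sqrt8$. Then $Z=\Delta_{e_-}-\Delta_{e_+}$ and $|e_+|\leq\sqrt{\gamma(Z)}$. Define
\[U(x)=\Bigl(Rx,\ e_+(x),\ \frac{b(x)}{2\kappa}\Bigr),\qquad V(x)=\bigl(f(x),\ e_-(x)\bigr).\]
The hypothesis on the slack matrix now reads
\begin{equation}\label{eq:exchange}
\Delta_U+\Delta_{\sigma(T)}=\Delta_V+\Delta_T.
\end{equation}

Let $p_0=U$. For $1\leq\ell\leq L$, let $p_\ell:S\to\R^N_{\geq0}$ be a congruent copy of the configuration
\[\bigl(\sqrt{1-\ell/L}\,U,\ \sqrt{\ell/L}\,V\bigr).\]
Such a copy exists because $N$ points embed isometrically in $\R^N$ and can then be translated. By~\eqref{eq:exchange}, the configurations
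\[\bigl(p_{\ell-1},\ \sigma(T)/\sqrt L\bigr)\qquad\text{and}\qquad\bigl(p_\ell,\ T/\sqrt L\bigr)\]
have the same pairwise distances. Hence an affine map $A_{\ell-1}$ with linear part of norm at most $1$ carries the first to the second: project onto the affine hull and apply an isometry. Applying $\sigma$ then gives $(p_\ell,\sigma(T)/\sqrt L)$. Finally, $p_L$ is congruent to $V$, so a last affine contraction $A_L$ outputs $f$.

We have built a network $H$ of depth $L$ and cost at most $1$ with $H(U(x),\sigma(T(x))/\sqrt L)=f(x)$ on $S$. Let $h(x)=H(Rx,0,0,0)$, which has cost at most $R$. Since $H$ is $1$-Lipschitz,
\[|h(x)-f(x)|\leq|e_+(x)|+\frac{|b(x)|}{2\kappa}+\frac{\kappa|a(x)|}{2\sqrt L}\leq\sqrt{\gamma(Z)}+\sqrt{\gamma_+(E)}\,L^{-1/4}.\qedhere\]
\end{proof}

\section{Approximation under spectral norm constraints}\label{sec:upper}

In this section, we factor the slack matrix of an arbitrary Lipschitz map. There are three steps.
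\begin{itemize}
\item Section~\ref{ssec:scales} writes the slack matrix as an integral over scales of a nonnegative term and an error term.
\item Section~\ref{ssec:error} shows that the error term is exponentially small in the $\gamma$ norm at every scale.
\item Section~\ref{ssec:depth} integrates these bounds and applies Proposition~\ref{prop:catalyst}.
\end{itemize}
In the first two steps, $S\subset\ball^d$ is finite with doubling dimension at most $D$, and $f:S\to\R^m$ is $1$-Lipschitz. We put
\[P(x,y)=R^2|x-y|^2,\qquad Q=\Delta_f,\qquad\text{so that}\qquad P\geq R^2Q.\]
After a translation we have $|f|\leq2$. Lemma~\ref{lem:norms}(c) then gives $\gamma_+(P)\leq15R^2$ and $\gamma_+(Q)\leq60$.

\subsection{A decomposition over scales}\label{ssec:scales}

For an integer $k\geq2$, define the smoothed threshold
\[\psi(u):=\sum_{j=k}^{2k}\binom{2k}{j}(1-e^{-u})^j(e^{-u})^{2k-j},\qquad u\geq0.\]
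This is a binomial tail probability. It is $O(u^k)$ at $0$, and it is at least $\frac12$ for $u\geq\log2$. Hence $c_k:=\bigl(\int_0^\infty\psi(u)u^{-2}du\bigr)^{-1}$ lies in $(0,2)$. A change of variables gives $u=c_k\int_0^\infty\psi(su)s^{-2}ds$ for all $u\geq0$. Therefore
\begin{equation}\label{eq:decomp}
P-Q=E+Z,\qquad E:=c_k\int_0^\infty E_s\frac{ds}{s^2},\qquad Z:=-c_k\int_0^\infty Z_s\frac{ds}{s^2},
\end{equation}
where
\[E_s:=\psi(sP)\bigl(1-\psi(sQ)\bigr),\qquad Z_s:=\psi(sQ)\bigl(1-\psi(sP)\bigr).\]
All these matrices are symmetric with zero diagonal. Informally, $Z_s$ detects pairs whose inputs are close and whose outputs are far apart. The Lipschitz condition excludes such pairs.

Fix $s>0$ and write $v=e^{-sP}$ and $w=e^{-sQ}$. Every term of $\psi(sP)$ is divisible by $(1-v)^k$, and every term in the binomial expansion of $1-\psi(sP)$ is divisible by $v^k$. In both cases, the quotient is a nonnegative combination of products of $k$ factors $v$ or $1-v$, with coefficients of total at most $4^k$. By Lemma~\ref{lem:norms}, the quotient has $\gamma_+$ at most $32^k$. The same holds for $w$. It follows that
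\begin{align}
\gamma_+(E_s)&\leq2^{10k}\min\{8,15sR^2\}^k,\label{eq:Es}\\
\gamma(Z_s)&\leq2^{10k}\,\gamma\bigl((1-w)^kv^k\bigr).\label{eq:Zs}
\end{align}
Inequality~\eqref{eq:Zs} also holds when both sides are restricted to a submatrix. Since $\int_0^\infty\min\{1,u\}^ku^{-2}du\leq2$, integrating~\eqref{eq:Es} gives
\begin{equation}\label{eq:E}
\gamma_+(E)\leq8R^2\,2^{13k}.
\end{equation}

\subsection{The error at one scale}\label{ssec:error}

The next estimate is the source of the exponent $D/R^2$.

\begin{proposition}\label{prop:error}
Let $\delta\in(0,1]$. If $R\geq1+\delta$ and $k\geq\max\{2,CD/R^2\}$, then $\gamma(Z_s)\leq Ce^{-ck}$ for every $s>0$.
\end{proposition}

\begin{proof}
Put $\beta=2^{-7}$, and choose an absolute constant $R_0$ with $\exp(-\beta^2R_0^2/16)\leq2^{-28}$.

\emph{Case 1: $R\geq R_0$.} We use the factor $v^k$ in~\eqref{eq:Zs} to localize the factor $(1-w)^k$. Let $\tau^2=1/(8ksR^2)$, and let $n_x$ be the density of $x+\tau G$. By~\eqref{eq:gauss},
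\[v(x,y)^k=\int\sqrt{n_x(z)n_y(z)}\,dz.\]
Write $w(x,y)=\inprod{\phi(x)}{\phi(y)}$ with unit vectors. With $\pi$ as in Lemma~\ref{lem:nearest}, put
\[\alpha_z(x)=\frac{\phi(x)-\phi(\pi(z))}{\sqrt2}.\]
For every $z\in\R^d$,
\[1-w(x,y)=|\alpha_z(x)-\alpha_z(y)|^2,\qquad|\alpha_z(x)|^2=1-w(x,\pi(z))\leq\min\{1,s|x-\pi(z)|^2\}.\]
The last inequality uses that $f$ is $1$-Lipschitz. Thus $1-w(x,y)=\inprod{a_z(x)}{b_z(y)}$, where
\[a_z=\bigl(|\alpha_z|^2/\beta,\ \beta,\ \sqrt2\,\alpha_z\bigr),\qquad b_z=\bigl(\beta,\ |\alpha_z|^2/\beta,\ -\sqrt2\,\alpha_z\bigr).\]
Both vectors have length $\beta+|\alpha_z|^2/\beta$. The functions $z\mapsto\sqrt{n_x(z)}\,a_z(x)^{\otimes k}$ and $z\mapsto\sqrt{n_y(z)}\,b_z(y)^{\otimes k}$ factor the matrix $(1-w)^kv^k$. Consequently,
\begin{align*}
\gamma\bigl((1-w)^kv^k\bigr)&\leq\max_x\int\bigl(\beta+|\alpha_z(x)|^2/\beta\bigr)^{2k}n_x(z)\,dz\\
&\leq(2\beta)^{2k}+(2/\beta)^{2k}\max_x\Pr\bigl(|\pi(x+\tau G)-x|>\beta/\sqrt s\bigr)\\
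&\leq2^{-12k}+2\cdot2^{16k}\exp(-\beta^2kR^2/16)\\
&\leq3\cdot2^{-12k}.
\end{align*}
The third line uses Lemma~\ref{lem:nearest} with $\rho^2/\tau^2=8\beta^2kR^2$, which is large enough by the hypothesis on $k$. By~\eqref{eq:Zs}, $\gamma(Z_s)\leq3\cdot4^{-k}$.

\emph{Case 2: $1+\delta\leq R\leq R_0$.} Here the hypothesis lets us take $k$ larger than any prescribed constant times $D$. Let $\zeta\in(0,\frac12]$ be a small number depending on $\delta$, to be fixed below. Choose a maximal subset of $S$ whose pairwise distances exceed $\zeta/\sqrt s$. Partition $S$ into cells $S_a$, indexed by the points $a$ of this subset, with $|x-a|\leq\zeta/\sqrt s$ on $S_a$. We give two bounds on a block $S_a\times S_b$.

For the first bound, put $v_0=v(a,b)$, $w_0=w(a,b)$, and $\xi=3R_0\zeta$. Writing $v$ as the Gram matrix of unit vectors $\phi(x)$, we have
\[v(x,y)-v_0=\inprod{\phi(x)-\phi(a)}{\phi(y)}+\inprod{\phi(a)}{\phi(y)-\phi(b)}.\]
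Also $|\phi(x)-\phi(a)|^2\leq2sP(x,a)\leq2R_0^2\zeta^2$, and likewise for $y$ and $b$. So $\gamma(v-v_0)\leq\xi$ on the block. In the same way, $\gamma(w-w_0)\leq\xi$.

Choose $\theta>0$ with $(\frac12+\theta)^{1+\delta}\leq\frac12-\theta$. Since $v_0\leq w_0^{1+\delta}$, either $w_0\geq\frac12+\theta$ or $v_0\leq\frac12-\theta$. In the first case, on the block,
\begin{align*}
\gamma(\psi(sQ))&\leq\sum_{j\geq k}\binom{2k}j(1-w_0+\xi)^j(w_0+\xi)^{2k-j}\\
&\leq\bigl(4(1-w_0+\xi)(w_0+\xi)\bigr)^k\leq\bigl((1+2\xi)^2-4\theta^2\bigr)^k,
\end{align*}
while the binomial theorem gives $\gamma(1-\psi(sP))\leq(1+2\xi)^{2k}$. In the second case the same two bounds hold with the factors interchanged. Fixing $\zeta$ small enough, we obtain on every block
\begin{equation}\label{eq:near}
\gamma(Z_s|_{S_a\times S_b})\leq(1-\theta^2)^k.
\end{equation}

For the second bound, suppose $t:=\sqrt s\,|a-b|\geq6$. With $x'=x-a$ and $y'=y-b$,
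\[v(x,y)=e^{-R^2t^2}\cdot e^{-2sR^2\inprod{a-b}{x'}}\cdot e^{2sR^2\inprod{a-b}{y'}}\cdot e^{-sR^2|x'-y'|^2}.\]
By Lemma~\ref{lem:norms}(b), $\gamma(v)\leq e^{-R^2t(t-4\zeta)}\leq e^{-2t^2/3}$ on the block. Using~\eqref{eq:Zs} and $\gamma(1-w)\leq2$,
\begin{equation}\label{eq:far}
\gamma(Z_s|_{S_a\times S_b})\leq\bigl(2^{11}e^{-2t^2/3}\bigr)^k\leq e^{-kt^2/3}.
\end{equation}

By~\eqref{eq:cover}, for fixed $a$ and $t\geq1$, at most $(4t/\zeta)^D$ centers $b$ satisfy $\sqrt s\,|a-b|\leq t$. Combining \eqref{eq:near}, \eqref{eq:far}, and Lemma~\ref{lem:norms}(e) gives
\[\gamma(Z_s)\leq(24/\zeta)^D(1-\theta^2)^k+\sum_{j\geq0}(48\cdot2^j/\zeta)^De^{-12k4^j}.\]
This is at most $Ce^{-ck}$ once $k/D$ exceeds a constant depending on $\delta$.
\end{proof}

\subsection{The depth bound}\label{ssec:depth}

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1]$, $\eps\in(0,\frac12]$, and $R\geq1+\delta$. Let $S\subseteq\ball^d$ have doubling dimension at most $D$, and let $f:S\to\R^m$ be $1$-Lipschitz. For every integer
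\begin{equation}\label{eq:depth}
L\geq R^4\,\eps^{-C}\exp(CD/R^2),
\end{equation}
there is a ReLU network $h$ of depth $L$ and cost at most $R$ with $\sup_S|h-f|\leq\eps$. If $S$ has $N$ points, width $N^2+3N$ suffices.

In particular, there is $C'=C'(\delta)$ such that, for every $L\geq(2D/\eps)^{C'}$, it suffices to have cost
\begin{equation}\label{eq:kappa}
\kappa_L:=\max\Bigl\{1+\delta,\ C'\sqrt{D/\log L}\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
First let $S$ be finite, and let $k$ be as in Proposition~\ref{prop:error}. Put $s_0=2^{-17}$. For $s\leq s_0$, inequality~\eqref{eq:Zs} and Lemma~\ref{lem:norms}(d) give
\[\gamma(Z_s)\leq(2^{10}\cdot60s)^k\leq2^{-k}(s/s_0)^k.\]
For $s\geq s_0$ we use Proposition~\ref{prop:error}. Integrating in~\eqref{eq:decomp} yields $\gamma(Z)\leq Ce^{-ck}$.

Take $k=\lceil C(D/R^2+\log(1/\eps))\rceil$ with $C$ large enough that $\gamma(Z)\leq\eps^2/16$. By Proposition~\ref{prop:catalyst}, the error is at most $\eps/2$ whenever $L\geq(4/\eps)^4\gamma_+(E)^2$. By~\eqref{eq:E}, this follows from~\eqref{eq:depth} for a suitable constant $C$.

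For general $S$, apply the finite case to a subset that is $\eps/(4R)$-dense in $S$. Since $h-f$ is $2R$-Lipschitz, the error on $S$ is at most $\eps$.

For the last claim, let $C$ be the constant in~\eqref{eq:depth} and take $R^2=\max\{(1+\delta)^2,2CD/\log L\}$. Then $\exp(CD/R^2)\leq\sqrt L$ and $R^2=O(D)$. For $C'$ large, we also have $R\leq\kappa_L$ and $R^4\eps^{-C}\leq\sqrt L$.
\end{proof}

\section{Capacity of the constraint set}\label{sec:capacity}

We now study random data on the normalized cube $\Omega=\{\pm d^{-1/2}\}^d$. Section~\ref{ssec:incoherent} improves the construction for nearly orthogonal points. Section~\ref{ssec:lowdegree} gives an obstruction that holds at every width. Section~\ref{ssec:margin} shows that the two match and deduces that Theorem~\ref{thm:upper} is sharp. We write $\avg$ for the average over $i\in\{1,\dots,N\}$.

\subsection{Fitting nearly orthogonal points}\label{ssec:incoherent}

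We replace the Gaussian kernel by a power of the Gram matrix. This matrix need not have a short nonnegative factorization, so we use the following lemma in place of the binomial expansion. It is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:hermite}
If $\gamma(v)\leq1$ and $k\geq1$ is an integer, then $\gamma_+\bigl(\frac12-v+(4v)^{2k}\bigr)\leq C^k$.
\end{lemma}

\begin{proposition}\label{prop:incoherent}
Let $N\geq2$ and $\mu\in(0,\frac12]$. Let $x_1,\dots,x_N$ be unit vectors with $|\inprod{x_i}{x_j}|\leq\mu$ for $i\neq j$, and let $y\in\{\pm1\}^N$. Suppose that $R\geq4$ and
\[L\geq CR^4\exp\Bigl(\frac{C\log N}{R^2\log(1/\mu)}\Bigr).\]
Then some ReLU network of depth $L$, width at most $N^2+3N$, and cost at most $R$ satisfies $y_ih(x_i)\geq\frac12$ for all $i$.
\end{proposition}

\begin{proof}
Let $K$ be the Gram matrix, $s=\lfloor R^2/4\rfloor\geq4$, and $v=K^s$. Let $J$ be the indicator matrix of $y_i\neq y_j$. The slack matrix of $x_i\mapsto y_i$ is $2R^2(1-K)-4J$. The identity
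\[s(1-K)=(1-v)+(1-K)\sum_{j=1}^{s-1}(1-K^j)\]
shows that it equals $E+Z$, where $Z=-8J(4v)^{2k}$ and
\begin{align*}
E={}&(2R^2-8s)(1-K)+8(1-K)\sum_{j=1}^{s-1}(1-K^j)\\
&+8(1-J)(1-v)+8J\bigl(\tfrac12-v+(4v)^{2k}\bigr).
\end{align*}
Both matrices are symmetric with zero diagonal. Each $K^j$ is a Gram matrix of unit vectors. Each of $J$ and $1-J$ is a sum of two indicators of product sets, so it has $\gamma_+$ at most $2$. Lemmas~\ref{lem:norms} and~\ref{lem:hermite} give $\gamma_+(E)\leq CR^2+C^k$.

Since $4\mu^s\leq\mu^{s/2}$, Lemma~\ref{lem:norms}(a) gives $\gamma(Z)\leq8\sqrt N\mu^{sk}$. Choose
\[k=\Bigl\lceil\frac{\log(128\sqrt N)}{s\log(1/\mu)}\Bigr\rceil,\]
so that $\gamma(Z)\leq\frac1{16}$. Proposition~\ref{prop:catalyst} gives error at most $\frac12$ when $L\geq256\gamma_+(E)^2$. This holds under the stated condition because $s\geq R^2/8$.
\end{proof}

\subsection{Networks are close to polynomials on random data}\label{ssec:lowdegree}

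\begin{proposition}\label{prop:lowdegree}
There is an absolute constant $p_0$ with the following property. Let $p_0\leq p\leq d$, $M=\sum_{j\leq p}\binom dj$, $N\geq M^{20}$, and $L\geq1$. Let $x_1,\dots,x_N$ be independent and uniform on $\Omega$. With probability at least $0.99$, every scalar generalized network $h$ of depth $L$ and cost at most $1$ admits a polynomial $g$ of degree at most $p$ with
\[\avg\,(h(x_i)-g(x_i))^2\leq\frac{3\log(7Lp)}p.\]
\end{proposition}

We first set up the proof. Let $\calP$ be the $M$-dimensional space of polynomials of degree at most $p$ on $\Omega$. Let $\|\cdot\|_2$ be the $L^2$ norm for the uniform probability measure, and let $\Pi$ be the orthogonal projection onto $\calP$.

For $\rho\in[\frac12,1]$, let $x'$ be obtained from $x$ by flipping each coordinate independently with probability $(1-\rho)/2$. Put $T_\rho g(x)=\E g(x')$. Both $\Pi$ and $T_\rho$ act coordinatewise on vector-valued functions. The operator $T_\rho$ multiplies each Walsh character of degree $j$ by $\rho^j$. Hence it preserves means, maps $\calP$ into itself, and satisfies
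\begin{equation}\label{eq:noise}
\|T_\rho(g-\Pi g)\|_2\leq\rho^p\|g\|_2.
\end{equation}
Define
\[\calG:=\bigl\{\varphi\circ g\ :\ g\in\calP^2,\ \|g\|_2\leq2,\ \varphi:\R^2\to\R^2\text{ is $1$-Lipschitz},\ \varphi(0)=0\bigr\}.\]
This class describes a single pair of neurons, which is why the width plays no role. The next lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:uniform}
In the setting of Proposition~\ref{prop:lowdegree}, fix $\rho\in[\frac12,1]$. With probability at least $0.99$, for all $\omega\in\calG$, each of the functions
\[T_\rho(|\omega|^2),\qquad T_\rho(|\Pi\omega|^2),\qquad|T_\rho(\omega-\Pi\omega)|^2\]
has sample average within $M^{-2}$ of its mean over $\Omega$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lowdegree}]
We may assume that every weight matrix has norm at most $1$. Indeed, if one matrix vanishes then $h$ is constant. Otherwise we can move scale between layers, replacing each activation $\varphi$ by a map of the form $\varphi(t\,\cdot)/t$, which is still $1$-Lipschitz.

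For $u=(u_1,\dots,u_N)$ with $u_i\in\R^m$, let $\Var(u)=\frac1{2N^2}\sum_{i,j}|u_i-u_j|^2$. The inputs have variance at most $1$, and $1$-Lipschitz maps do not increase variance. So the variance is at most $1$ at every layer. If $\log(7Lp)>p/2$, a constant $g$ therefore suffices. Otherwise put $\rho=1-\log(7Lp)/p$, and assume the event of Lemma~\ref{lem:uniform}.

We track the potential
\[\calE(u):=\min_{g\in\calP^m}\avg\,\E|u_i-g(x_i')|^2.\]
It is additive over coordinates, translation invariant, and $2$-homogeneous. It does not increase under an affine contraction $A$, since we may replace $g$ by $A\circ g$. For the inputs, the choice $g(x)=x$ gives $\calE\leq2(1-\rho)$.

We claim that for $m=2$ and every $1$-Lipschitz $\varphi:\R^2\to\R^2$,
\begin{equation}\label{eq:step}
\calE(\varphi(u))\leq\calE(u)+7\rho^p\Var(u).
\end{equation}
This is trivial if $\Var(u)=0$. Otherwise, translating and rescaling $u$ and $\varphi$, we may assume that $\Var(u)=\avg|u_i|^2=1$ and $\varphi(0)=0$.

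Let $g$ attain $\calE(u)$. It is an orthogonal projection of $u$ in $L^2$ of the joint law of $(i,x_i')$. Hence $\avg T_\rho(|g|^2)(x_i)\leq1$. If $g\neq0$, Lemma~\ref{lem:uniform} applied to $g/\|g\|_2$ shows that this average is at least $(1-M^{-2})\|g\|_2^2$. So $\|g\|_2\leq2$, and $\omega:=\varphi\circ g$ belongs to $\calG$. Using $\Pi\omega$ as a competitor,
\begin{align*}
\calE(\varphi(u))&\leq\avg\,\E|\varphi(u_i)-\omega(x_i')|^2+2\avg\inprod{\varphi(u_i)}{T_\rho(\omega-\Pi\omega)(x_i)}\\
&\qquad+\avg T_\rho\bigl(|\Pi\omega|^2-|\omega|^2\bigr)(x_i)\\
&\leq\calE(u)+2\sqrt{4\rho^{2p}+M^{-2}}+2M^{-2}.
\end{align*}
The first term is bounded by the Lipschitz property of $\varphi$. The second uses Cauchy--Schwarz, Lemma~\ref{lem:uniform}, and~\eqref{eq:noise}. The third uses Lemma~\ref{lem:uniform} and $\|\Pi\omega\|_2\leq\|\omega\|_2$. Since $M\geq2^p\geq\rho^{-p}$, this proves~\eqref{eq:step}.

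Sum~\eqref{eq:step} over the groups in a layer, padding single coordinates with a zero. Each activation layer increases $\calE$ by at most $7\rho^p$. The outputs therefore satisfy
\[\calE\bigl((h(x_i))_i\bigr)\leq2(1-\rho)+7L\rho^p\leq\frac{3\log(7Lp)}p.\]
Let $g$ attain the left side. By Jensen's inequality, $T_\rho g\in\calP$ is the required polynomial.
\end{proof}

\subsection{Matching bounds}\label{ssec:margin}

For labels $y\in\{\pm1\}^N$ with mean $\bar y$, put
\begin{equation}\label{eq:cov}
\Cov(y,h):=\avg\,(y_i-\bar y)h(x_i)=\avg\,(1-y_i\bar y)\,y_ih(x_i).
\end{equation}
The weights $1-y_i\bar y$ are nonnegative and have average $1-\bar y^2$. Thus $\Cov(y,h)\geq(1-\bar y^2)\min_iy_ih(x_i)$.

\begin{theorem}\label{thm:margin}
Let $d\geq C$, $d\leq N\leq e^{d/36}$, $L\geq1$, and
\[q:=\frac{\log N}{\log(d/\log N)}.\]
Let $(x_i,y_i)_{i\leq N}$ be independent and uniform on $\Omega\times\{\pm1\}$. With probability at least $0.9$, we have $|\bar y|\leq\frac1{10}$, we have $|\inprod{x_i}{x_j}|\leq\frac12$ for $i\neq j$, and the following hold.
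\begin{enumerate}
\item[(a)] For all $R>0$, every scalar generalized network of depth $L$ and cost at most $R$ satisfies
\[\Cov(y,h)\leq R\min\Bigl\{1,\ C\sqrt{\log(2Lq)/q}\Bigr\}.\]
\item[(b)] If $L\geq(2q)^C$, then for every labeling $y'\in\{\pm1\}^N$ some ReLU network of depth $L$, width at most $N^2+3N$, and cost at most $1$ satisfies
\[\min_iy_i'h(x_i)\geq c\min\Bigl\{1,\ \sqrt{\log L/q}\Bigr\}.\]
\end{enumerate}
In particular, for $L\geq(2q)^C$, the best margin at cost $1$ is $\Theta(\min\{1,\sqrt{\log L/q}\})$.
\end{theorem}

\begin{proof}
Put $\Lambda=d/\log N\geq36$, and note that $1\leq q\leq d$. By Hoeffding's inequality, with probability at least $1-1/N$ all off-diagonal inner products have absolute value at most $\mu:=\sqrt{6/\Lambda}\leq\frac12$. For $d$ large, $|\bar y|\leq\frac1{10}$ with probability at least $0.99$.

For (b), we have $\log(1/\mu)\geq\frac14\log\Lambda$. So Proposition~\ref{prop:incoherent} applies when $L\geq C_1R^4\exp(C_1q/R^2)$, for an absolute constant $C_1$. Take $R^2=\max\{16,2C_1q/\log L\}$. The exponential is then at most $\sqrt L$, and $C_1R^4=O(q^2)$ is at most $\sqrt L$ when $L\geq(2q)^C$. Dividing the resulting network by $R$ proves (b).

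For (a), we may assume $R=1$. The bound $\Cov(y,h)\leq1$ follows from Cauchy--Schwarz, since the outputs have variance at most $1$. Let $p=\lfloor q/200\rfloor$. If $p<p_0$, then $q$ is bounded and nothing more is needed. Otherwise, with $M$ as in Proposition~\ref{prop:lowdegree},
\[\log M\leq p\log\frac{ed}p\leq\frac q{200}\log(200e\Lambda\log\Lambda)\leq\frac{3+\log200}{200}\log N\leq\frac{\log N}{20}.\]
So that proposition applies.

Equip $\R^N$ with the averaged inner product. Let $\Pi_N$ be the orthogonal projection onto the restrictions of $\calP$ to the sample. Conditionally on the inputs, $\E\|\Pi_Ny\|^2\leq M/N$. Hence, with probability at least $0.99$, we have $\|\Pi_Ny\|^2\leq100M/N\leq1/p$. Let $h^\circ$ be the centered output vector, so that $\|h^\circ\|\leq1$. Since $\calP$ contains the constants,
\[\Cov(y,h)=\inprod y{h^\circ}\leq\|\Pi_Ny\|+\|h^\circ-\Pi_Nh^\circ\|\leq\frac{1+\sqrt{3\log(7Lp)}}{\sqrt p}.\]
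This proves (a). The failure probabilities sum to less than $0.1$. The final claim follows from (a), (b), and~\eqref{eq:cov}.
\end{proof}

Taking $N$ exponential in $d$ shows that the exponent in Theorem~\ref{thm:upper} cannot be improved.

\begin{theorem}\label{thm:lower}
For all $d,L\geq1$ there is a $1$-Lipschitz function $f:\ball^d\to\R$ with the following property. If $R\geq1$ and a generalized network of depth $L$, any width, and cost at most $R$ approximates $f$ uniformly within $\frac14$, then
\[L\geq cR^{-2}\exp(cd/R^2).\]
Consequently, for $\eps\leq\frac14$ and $L\geq(2d/\eps)^C$, the least cost at which ReLU networks of depth $L$ approximate every $1$-Lipschitz map on $\ball^d$ within $\eps$ is $\Theta(1+\sqrt{d/\log L})$.
\end{theorem}

\begin{proof}
For bounded $d$, the first claim holds by decreasing $c$. For large $d$, take $N=\lfloor e^{d/36}\rfloor$, so that $cd\leq q\leq d$. Fix a sample for which Theorem~\ref{thm:margin} holds. Its points are at distance at least $1$ from one another. Hence
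\[f(x):=\min_i\bigl(y_i/2+|x-x_i|\bigr)\]
is $1$-Lipschitz and satisfies $f(x_i)=y_i/2$.

A network within $\frac14$ of $f$ has margin at least $\frac14$, so $\Cov(y,h)\geq\frac15$. Theorem~\ref{thm:margin}(a) gives
\begin{equation}\label{eq:lower}
2Ld\geq\exp(c_1d/R^2)
\end{equation}
for an absolute $c_1>0$. Since $\exp(c_1d/(2R^2))\geq c_1d/(2R^2)$, the first claim follows.

For the second claim, the upper bound is Theorem~\ref{thm:upper} with $\delta=1$ and $D=3d$. Approximating a coordinate function within $\frac14$ requires $R\geq\frac34$. For large $d$ and $L\geq2d$, inequality~\eqref{eq:lower}, which holds for every $R>0$, also gives $R^2\geq c_1d/(2\log L)$.
\end{proof}

\section{Consequences for \muon{}}\label{sec:muon}

We return to~\eqref{eq:constrained}. Let $x_1,\dots,x_N\in\ball^d$ have doubling dimension $D$, and let $\calF(h)=\avg\ell_i(h(x_i))$, where each $\ell_i:\R^m\to[0,\infty)$ is $1$-Lipschitz. Let $\calF^\star$ be the optimal value of~\eqref{eq:constrained}. Let $\calF_{\mathrm{Lip}}(r)$ be the infimum of $\calF$ over all $r$-Lipschitz maps. Recall that $R=\prod_\ell\lambda_\ell^{-1}$.

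\begin{theorem}\label{thm:muon}
\begin{enumerate}
\item[(a)] Let $\delta\in(0,1]$, $\eps\in(0,\frac12]$, and $L\geq(2D/\eps)^{C'}$, and let $\kappa_L$ be as in~\eqref{eq:kappa}. If all hidden widths are at least $N^2+3N$, then
\[\calF_{\mathrm{Lip}}(R)\leq\calF^\star\leq\calF_{\mathrm{Lip}}(R/\kappa_L)+\eps R.\]
\item[(b)] Take the random data of Theorem~\ref{thm:margin} with $L\geq(2q)^C$, and the hinge loss $\ell_i(t)=\max(1-y_it,0)$. With probability at least $0.9$, both of the following hold.
\begin{itemize}
\item If $R\leq c\sqrt{q/\log L}$, then every iterate of~\eqref{eq:muon} from a feasible initialization has $\calF\geq\frac12$. This holds for all widths, learning rates, momentum rules, batch sizes, and bias updates.
\item If $R\geq C\max\{1,\sqrt{q/\log L}\}$ and all hidden widths are at least $N^2+3N$, then $\calF^\star=0$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
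The lower bound in (a) holds because feasible networks are $R$-Lipschitz. For the upper bound, let $f$ be $(R/\kappa_L)$-Lipschitz. Apply Theorem~\ref{thm:upper} to $\kappa_Lf/R$ on the data, multiply the network by $R/\kappa_L$, and pad its layers with zeros. The result has cost at most $R$ and is within $\eps R$ of $f$ on the data.

For (b), if $\normop{\mw_{\ell,t}}\leq1/\lambda_\ell$, then~\eqref{eq:muon} gives
\[\normop{\mw_{\ell,t+1}}\leq\frac{1/\lambda_\ell+\eta_t}{1+\eta_t\lambda_\ell}=\frac1{\lambda_\ell}.\]
This is the invariance observed in~\cite{CLL25}, and it shows that every iterate has cost at most $R$. By~\eqref{eq:cov},
\[(1+|\bar y|)\calF(h)\geq\avg\,(1-y_i\bar y)(1-y_ih(x_i))=1-\bar y^2-\Cov(y,h).\]
For small $c$, Theorem~\ref{thm:margin}(a) gives $\Cov(y,h)\leq0.4$. Together with $|\bar y|\leq\frac1{10}$, this yields $\calF(h)\geq\frac12$. The last claim follows by multiplying the network of Theorem~\ref{thm:margin}(b) by $R$.
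\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have compared the spectral norm constraint that \muon{} enforces with a constraint on the Lipschitz constant. In the worst case the two differ by a factor of order $1+\sqrt{D/\log L}$, where $D$ is the doubling dimension of the data. On finite data, polynomial width achieves this factor, and no width improves it. On random data, the same method gives the amount of weight decay at which memorization becomes infeasible, up to a constant factor in the product $R$.

\paragraph{Limitations.} The impossibility results apply to every run of \muon{} started in the feasible set. The constructions describe the feasible set and the optimal value, and we do not prove that \muon{} finds these networks. The matching bounds require depth at least polynomial in $D/\eps$, or in $q$ for random data. We have not optimized the constants, which are large, or the dependence on $\eps$. Finally, we treat fully connected networks with free biases and without normalization or attention layers.

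\appendix

\section{Deferred proofs}\label{app:proofs}

\begin{fact}[Dudley's inequality and Gaussian concentration; see \cite{Ver18}]\label{fact:dudley}
Let $Y\subset r\ball^d$ be finite and nonempty, and let $\mathcal C(t)$ be the least number of balls of radius $t$ that cover $Y$. Then $X=\max_{y\in Y}\inprod Gy$ satisfies
\[\E X\leq C\int_0^r\sqrt{\log\mathcal C(t)}\,dt,\qquad\Pr(X\geq\E X+ru)\leq e^{-u^2/2}\quad\text{for }u\geq0.\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:nearest}]
Let $X_r=\max\{\inprod G{y-x}:y\in S,\ |y-x|\leq r\}$. By~\eqref{eq:cover} and Fact~\ref{fact:dudley}, $\E X_r\leq C_0r\sqrt D$ for an absolute $C_0$. Put $a=\rho/\tau$. By hypothesis, we may assume $a\geq8C_0\sqrt D$ and $a^2\geq128$.

Suppose that $y=\pi(x+\tau G)$ satisfies $|y-x|>\rho$. Choose $j\geq1$ with $r/2<|y-x|\leq r$ for $r=2^j\rho$. Since $y$ is at least as close to $x+\tau G$ as $x$ is, we have $2\tau\inprod G{y-x}\geq|y-x|^2$. Hence
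\[X_r\geq r\,2^ja/8\geq\E X_r+r\,2^ja/16.\]
The probability that this happens for some $j$ is at most $\sum_{j\geq1}e^{-4^ja^2/512}\leq2e^{-a^2/128}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
(a) Any factorization can be rescaled so that its two maxima agree. Direct sums then give subadditivity, and tensor products give submultiplicativity. Both operations preserve nonnegativity. Factoring $M$ into its rows and the standard basis gives the bound with $\sqrt N$.

For a nonnegative factorization, the tuple $(M,(\|a(x)\|^2)_x,(\|b(y)\|^2)_y)$ is an integral of tuples
\[\bigl((\alpha_x\beta_y)_{x,y},\ (\alpha_x^2)_x,\ (\beta_y^2)_y\bigr),\qquad\alpha,\beta\in\R^N_{\geq0}.\]
These generate a convex cone in $\R^{N^2+2N}$. The cone is closed, because its section $\sum\alpha_x^2+\sum\beta_y^2=1$ is the convex hull of a compact set. By Carath\'eodory's theorem, $N^2+2N$ coordinates suffice. By compactness, the infimum is attained and $\gamma_+$ is lower semicontinuous. Subadditivity under integrals now follows from Jensen's inequality, as it does for the norm $\gamma$.

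(b) The first bound is~\eqref{eq:gauss}. The second follows from $e^{\inprod ab}=e^{|a|^2/2}e^{|b|^2/2}e^{-|a-b|^2/2}$.

(c) We may assume $|u|\leq1$. For real $\alpha,\beta$,
\[(\alpha-\beta)^2=2\iint_{s<t}\bigl(\mathbf 1_{\alpha\leq s}\mathbf 1_{t\leq\beta}+\mathbf 1_{\beta\leq s}\mathbf 1_{t\leq\alpha}\bigr)\,ds\,dt.\]
Write the first product as $\mathbf 1_{\alpha\leq s}e^{-(s+t)/2}$ times $\mathbf 1_{t\leq\beta}e^{(s+t)/2}$. These factors have squared $L^2$ norms $e^{-2\alpha}/2$ and $e^{2\beta}/2$ on $\{s<t\}$. Treat the second product symmetrically. Now put $\alpha=\inprod G{u(x)}$ and $\beta=\inprod G{u(y)}$, and include $G$ among the variables of integration. Since $\E(\alpha-\beta)^2=\Delta_u(x,y)$ and $\E e^{\pm2\alpha},\E e^{\pm2\beta}\leq e^2$, we get $\gamma_+(\Delta_u)\leq2e^2<15$.

(d) If $K$ is the Gram matrix of unit vectors $\phi(x)$, then $1-K=\Delta_\phi/2$, and (c) applies. The second bound follows from (a), (b), and $1-e^{-s\Delta_u}=\int_0^s\Delta_ue^{-t\Delta_u}dt$.

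(e) Factor the blocks in mutually orthogonal spaces, using vectors of squared length at most $m_{ab}$. Assign to each row, and to each column, the sum of its vectors over the blocks that it meets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
Let $\mathrm{He}_{2k}$ be the monic Hermite polynomial for the standard Gaussian measure. It is even and satisfies $\E\,\mathrm{He}_{2k}(t+G)=t^{2k}$. Its roots are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{2k-1}$. They are therefore real and of absolute value at most $2\sqrt{2k}$.

Put $n=512k$. Then
\[H(z):=n^{-k}\mathrm{He}_{2k}(\sqrt n\,z)=\prod_{j=1}^k(z^2-z_j^2),\qquad|z_j|\leq\tfrac18.\]
We check that $\chi(z):=\frac12-z+16^kH(z)$ is nonnegative on $\R$.
\begin{itemize}
\item If $|z|\leq\frac18$, then $|H(z)|\leq64^{-k}$, so $\chi(z)\geq\frac38-4^{-k}>0$.
\item If $|z|>\frac18$ and $z\leq\frac12$, then both $H(z)$ and $\frac12-z$ are nonnegative.
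\item If $z>\frac12$, then $16^kH(z)\geq(16z^2-\frac14)^k\geq z$.
\end{itemize}
For real $t$, we have $\E\chi(t+G/\sqrt n)=\frac12-t+(4t)^{2k}$. Entrywise, this reads
\[\tfrac12-v+(4v)^{2k}=\sqrt{\frac n{2\pi}}\int\chi(z)\,e^{-nz^2/2}\exp\bigl(nzv-nv^2/2\bigr)\,dz.\]
By Lemma~\ref{lem:norms}(b), the last factor has $\gamma_+$ at most $e^{n|z|+n/2}$. So the left side has $\gamma_+$ at most
\[e^n\sqrt{\frac n{2\pi}}\int\chi(z)e^{-n(|z|-1)^2/2}dz\leq e^n\sum_{t=\pm1}\E\chi(t+G/\sqrt n)=e^{512k}(1+2\cdot16^k).\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Cauchy--Schwarz in the Walsh basis gives $\sup|g|\leq\sqrt M\|g\|_2$ for $g\in\calP^2$. Hence $|\omega|$ and $|\Pi\omega|$ are at most $2\sqrt M$ for $\omega\in\calG$, and the three test functions take values in $[0,16M]$. If two members of $\calG$ differ by at most $\alpha$ in supremum norm, their projections differ by at most $\sqrt M\alpha$. Their test functions then differ by at most $16M\alpha$. Take $\alpha=M^{-3}/64$, so that this difference is at most $M^{-2}/4$.

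We bound the size of an $\alpha$-net of $\calG$ in supremum norm. Put $B=\sqrt M/\alpha$. The polynomials $g$ form a Euclidean ball of dimension $2M$, which has an $\alpha/4$-net in supremum norm of size $(CB)^{2M}$. The maps $\varphi$ matter only on the disc of radius $2\sqrt M$, which they map into itself. Rounding their values on a grid of mesh $c\alpha$ gives an $\alpha/4$-net of size $(CB)^{CB^2}$. Thus $\calG$ has an $\alpha$-net, consisting of members of $\calG$, of size at most $\exp(CM^{11})$.

By Hoeffding's inequality, the sample average of a fixed test function deviates from its mean by more than $M^{-2}/2$ with probability at most $2\exp(-N/(512M^6))$. We have $N\geq M^{20}$ and $M\geq2^{p_0}$. For $p_0$ large, a union bound over the net and the three test functions gives failure probability at most $0.01$. Passing from the net to $\calG$ adds at most $M^{-2}/2$ to the deviation.
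\end{proof}

\end{document}
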